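# From Farkas Certificates to Basis Certificates in Almost Input-Sparsity plus Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen showed that a Farkas certificate of primal or dual infeasibility of a linear program can be converted into a basis certificate in strongly polynomial time. In the primal case his method may read the whole constraint matrix once for each of its rows.

We give a Las Vegas algorithm which, for an $m\times n$ matrix $A$ of full row rank and an exact Farkas certificate of either type, computes a basis certificate in an expected number of $(n+\operatorname{nnz}(A)+m^\omega)\,n^{o(1)}$ arithmetic operations. Here $\omega$ is an exponent of matrix multiplication. The bound does not depend on the numerical data, and for rational data all intermediate numbers have polynomial size. The same bound holds for computing an optimal basis from an exact primal and dual optimal pair.

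**Keywords:** linear programming, infeasibility, basis identification, randomized algorithms

## 1. Introduction

An infeasible linear program (LP) has a short proof of its status, namely a Farkas certificate. The simplex method delivers such a proof in a special form, as a row or a column of a tableau, while interior-point methods in general do not. Andersen [3] defined basis certificates of infeasibility and proved that any Farkas certificate can be converted into one in strongly polynomial time. This is the counterpart of Megiddo's theorem for optimal bases [15].

Linear programming itself has recently been shown to be strongly polynomial, although with a large exponent; see [17] and the improvement in [11]. What remains to be settled about the conversion is therefore its cost. Let $A$ be $m\times n$ and put $\nu=n+\operatorname{nnz}(A)$. In the primal infeasible case the method of [3] makes up to $m$ ratio tests, each involving all of $A$, and uses $O(m\nu+m^3)$ operations. Fast matrix multiplication is known to help with related tasks. For example, Beling and Megiddo [5] find a basic solution of a system in standard form in $O(m^{1.594}n)$ operations. However, forming even one tableau by square block products costs $O(nm^{\omega-1})$ operations, and the tableau of a sparse matrix can be dense.

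In this paper we reduce the expected cost to
$$(\nu+m^\omega)\,\eta,\qquad \eta=2^{O(\sqrt{\log m\,\log\log n})}(\log n)^{O(1)}=n^{o(1)}. \tag{1}$$
Apart from the factor $\eta$, this is the cost of reading $A$ and inverting one basis. The algorithm is randomized, but its output is always correct. No nondegeneracy or conditioning assumption is made.

The main difficulty is the primal infeasible case. In the dual infeasible case, columns can be added together and eliminated in groups, a device due to Litterer and Lyons [12] and to Maalouf, Jubran and Feldman [14]. In the primal infeasible case the columns are inequalities. Adding them together relaxes the system, so a vertex of the aggregated system is in general infeasible. We know of no earlier bound of the form (1) for moving from a point of a system of inequalities to an exact vertex.

Our method moves to a point at which, within some subspace of about a $1/K$ fraction of the dimension, only a $1/K$ fraction of the input can take part in a ratio test. That subproblem is solved recursively. The point is found by a short random walk, related to the Dikin walk [9] and to the walk of Lovett and Meka [13], and analyzed with the determinant criterion of Kiefer and Wolfowitz [10].

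Section 2 fixes notation and collects known tools. Section 3 treats primal infeasibility and contains the main argument. Section 4 treats dual infeasibility. Section 5 discusses optimal bases and the limitations of the result, and Section 6 concludes.

## 2. Notation and theory

We consider
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
where $A\in R^{m\times n}$ has rank $m$. Farkas certificates of primal and of dual infeasibility are, respectively, vectors $y^*$ and $x^*$ with
$$A^Ty^*\le0,\quad b^Ty^*>0, \tag{2}$$
$$Ax^*=0,\quad x^*\ge0,\quad c^Tx^*<0. \tag{3}$$

**Definition 2.1** ([3])**.** Let $B=A_{:\mathcal B}$ be a nonsingular $m\times m$ submatrix. The basis $\mathcal B$ is a certificate of primal infeasibility if, for some $i$,
$$e_i^TB^{-1}A\ge0,\qquad e_i^TB^{-1}b<0.$$
It is a certificate of dual infeasibility if, for some $j$,
$$B^{-1}A_{:j}\le0,\qquad c_j-c_{\mathcal B}^TB^{-1}A_{:j}<0.$$

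We count additions, subtractions, multiplications, divisions, comparisons, index operations and fair random bits. The *size* of a rational number is its encoding length in lowest terms. Fix $\omega>2$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; $\omega=2.38$ is admissible. Inverses, kernels and maximal nonsingular submatrices can be found within the same bound [8].

Logarithms are binary, and $\tilde O$ hides powers of $\log n$. We assume that $n$ exceeds a suitable absolute constant, since smaller instances are solved by ordinary pivoting. Put
$$\lambda=\lceil10\log n\rceil,\qquad \Lambda=2^\lambda\ge n^{10}.$$

### 2.1. Inequalities and subspaces

It is convenient to work with a general system
$$s_i(y):=d_i+a_i^Ty\ge0,\qquad i=1,\dots,n,\quad y\in R^m,\quad m\le n.$$
For an index set $S$ let $\nu(S)=\sum_{i\in S}(1+\operatorname{nnz}(a_i))$. For a subspace $V\subseteq R^m$ let
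$$V[S]=\{h\in V: a_i^Th=0\text{ for all }i\in S\}.$$
We say that $S$ *separates* $V$ if $V[S]=\{0\}$, and that $S$ is *independent on* $V$ if $\dim V[S]=\dim V-|S|$. A set with both properties is a *basis for* $V$. If $S$ separates $V$ and $s_i(y)>0$ for all $i\in S$, then
$$\|h\|_y=\max_{i\in S}\frac{|a_i^Th|}{s_i(y)}$$
is a norm on $V$. The set $S$ will be clear from the context.

A subspace of dimension $k$ is stored as an $m\times k$ basis matrix $Z$ that contains a $k\times k$ identity submatrix. Passing from $V$ to $V[I]$, where $|I|\le k$, costs $O(mk^{\omega-1})$ operations. The matrix with rows $a_i^TZ$, $i\in S$, may be dense and is not formed.

### 2.2. Sketches and good bases

Let $G$ be a matrix with rows $g_i^T$. A set $\mathcal B$ of linearly independent rows is a *good basis* if
$$\|Gu\|_\infty\le\Lambda\|G_{\mathcal B}u\|_\infty\quad\text{for all }u. \tag{4}$$
Equivalently, each row of $G$ is a combination of the rows in $\mathcal B$ with coefficients of $\ell_1$-norm at most $\Lambda$. The next lemma assembles known techniques.

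**Lemma 2.1.** *Let $Z$ be $m\times k$. Let each row of $G$ be a given multiple of some $a_j^TZ$ with $j\in S$, each $j$ being used at most twice. Each of the following can be computed in $\tilde O(\nu(S)+mk^{\omega-1})$ operations, with failure probability $O(n^{-10})$.*

a. *A matrix $H$ with $\tilde O(k)$ rows and $\frac12G^TG\preceq H^TH\preceq2G^TG$.*

b. *If $G$ has rank $k$, numbers $\tau_i$ with $\sigma_i\le\tau_i\le16\sigma_i$, where $\sigma_i=g_i^T(G^TG)^{-1}g_i$.*

c. *A good basis.*

**Proof:** a. By [16] there is a random matrix $\Omega$ with $\tilde O(k)$ rows and $\tilde O(1)$ nonzeros per column such that $H=\Omega G$ has the required property with the required probability. Its nonzeros are $\pm1/\sqrt{s}$ for the column sparsity $s$, which we take to be a square. Apply $\Omega$ to the sparse rows first and multiply by $Z$ afterwards.

b. We argue as in [6]. The number $\|H(H^TH)^{-1}g_i\|_2^2$ is within a factor 2 of $\sigma_i$. Multiplication by a random sign matrix with $O(\lambda)$ rows preserves all these squared norms within another factor 2, after scaling [1]. Multiply out the small matrices and $Z^T$ before applying them to the vectors $a_j$.

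c. The matrices $G$ and $H$ have the same kernel. Keeping only a column basis of $H$, we may assume that $G$ has rank $k$. Put row $i$ into a set $X$ independently with probability $p_i=\min\{1,C\lambda\tau_i+1/n\}$, where $C$ is a large constant. By the scalar and matrix Chernoff bounds [19], with the required probability, $|X|=O(k\lambda)$ and $\sum_{i\in X}g_ig_i^T/p_i\succeq\frac12G^TG$. Hence $G^TG\preceq2nG_X^TG_X$.

Now draw a $k$-subset $\mathcal B\subseteq X$ with probability proportional to $\det(G_{\mathcal B})^2$. This is the determinantal distribution with kernel $\Pi=G_X(G_X^TG_X)^{-1}G_X^T$, and it can be sampled by block elimination [2, 18], as follows. Split $X$ into halves and sample the first half recursively from $\Pi_{11}$. Let $F$ be the diagonal 0/1 matrix marking the rejected indices. Sample the second half from its conditional kernel $\Pi_{22}-\Pi_{21}(\Pi_{11}-F)^{-1}\Pi_{12}$. The cost is $\tilde O(|X|^\omega)$. A biased coin is simulated by comparing random bits with the binary digits of its bias.

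Let $Y=G_XG_{\mathcal B}^{-1}$. By Cramer's rule, each entry of $Y$ outside its identity block is the determinant of a neighbouring $k$-subset divided by $\pm\det G_{\mathcal B}$. Each subset has $k(|X|-k)$ neighbours, so $\mathbb E\|Y\|_F^2\le k|X|\le2n^2$; compare [4]. With probability at least $1-1/\Lambda$ we have $\|Y\|_F^2\le2n^2\Lambda$. In that case
$$\|Gu\|_\infty^2\le2n\|Y\|_F^2\,k\,\|G_{\mathcal B}u\|_\infty^2\le4n^4\Lambda\|G_{\mathcal B}u\|_\infty^2,$$
which implies (4). □

## 3. Primal infeasible linear programs

A certificate $y^*$ is a point of the polyhedron $\{y:A^Ty\le0,\ b^Ty=b^Ty^*\}$. We shall see that any vertex of this polyhedron yields a basis certificate. We therefore study how to move from a feasible point of the system $s_i(y)\ge0$ to a vertex.

Let $K$ be an integer with $2\le K\le n$, to be chosen at the end. Put
$$\ell=\lambda^4,\qquad T=K\lambda^{12},\qquad r=8K\lambda^5,\qquad \Gamma=4^K\Lambda^r,\qquad\varepsilon=\Lambda^{-8}. \tag{5}$$
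Here $T$ is the length of the random walk, $r$ will bound the number of recursive calls made by one call, and $\Gamma$ will bound the factor by which a call can increase a slack.

### 3.1. A random walk towards the boundary

Let $U$ be a subspace of dimension $t\ge1$ with basis matrix $Z$, let $S$ separate $U$, and let $s_i(y)>0$ for $i\in S$. Put $g_i=Z^Ta_i/s_i(y)$ and
$$\Delta(y)=\max\{|\det(g_i)_{i\in\mathcal B}|:\mathcal B\subseteq S,\ |\mathcal B|=t\}.$$
Our first aim is to increase $\Delta$ greatly without increasing any slack by much.

We need positive weights $w_i$ such that, with $M=\sum_iw_ig_ig_i^T$,
$$g_i^TM^{-1}g_i\le1\quad(i\in S),\qquad\sum_iw_i\le16t\lambda. \tag{6}$$
These are crude weights for a John ellipsoid; see [7] for accurate ones. They can be obtained as follows. Start with $X=S$. Give all indices in $X$ the least weight that is an integer power of 4 and is at least $32t/|X|$. Estimate $g_i^TM^{-1}g_i$ by Lemma 2.1b, applied to the rows $\sqrt{w_i}\,g_i^T$. Remove from $X$ the indices whose estimate is at most 1, fix their weights, and repeat until $X$ is empty.

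Since $\sum_iw_ig_i^TM^{-1}g_i=t$, the average estimate over $X$ is at most $1/2$. So each repetition removes at least half of $X$. The weights never decrease, so a removed index continues to satisfy its inequality in (6). Finally, $\sum_i w_i\le128t(1+\log n)\le16t\lambda$.

**Algorithm 3.1.** *procedure walk* $(S,U,y)$. Repeat the following $T$ times.

1. For the current $y$, compute weights satisfying (6).
2. Compute a sketch $H$ of the rows $\sqrt{w_i}\,g_i^T$ and a good basis $\mathcal B$ of the rows $g_i^T$.
3. Put $u:=\lambda^{-1}(H^TH)^{-1}H^T\xi$, where $\xi$ has independent uniform $\pm1$ entries.
4. If $\max_i|g_i^Tu|>1/4$, put $u':=0$. Otherwise define $u'$ by letting $g_j^Tu'$, for $j\in\mathcal B$, be a multiple of $\Lambda^{-2}$ nearest to $g_j^Tu$.
5. Put $y:=y\pm Zu'$, choosing the sign by a fair coin.

The rounding in step 4 is done by bisection. Its purpose is to control the size of the numbers.

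**Lemma 3.1.** *Algorithm 3.1 uses $\tilde O(T(\nu(S)+mt^{\omega-1}))$ operations. With probability $1-O(n^{-7})$ it moves from $y$ to a point $y'\in y+U$ with*
$$2^{-T}s_i(y)\le s_i(y')\le\tfrac12\Lambda s_i(y)\quad(i\in S),\qquad\Delta(y')\ge2^{tT/\ell}\Delta(y).$$

**Proof:** The operation count follows from Lemma 2.1. Some call of that lemma fails with probability $O(T\lambda n^{-10})=O(n^{-7})$. In each repetition these calls precede the choice of $\xi$ and of the sign. For the analysis we stop the walk at the first such failure.

Put $\delta_i=g_i^Tu'$. When $u$ is not discarded in step 4, (4) gives $|\delta_i-g_i^Tu|\le1/\Lambda$. Thus $|\delta_i|\le1/2$ in all cases. Step 5 multiplies $s_i$ by $1\pm\delta_i$, so each slack is a positive martingale that is at worst halved in a step. This proves the lower bound on $s_i(y')$. Markov's inequality proves the upper bound for all $i$, except with probability $2n/\Lambda$.

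For the last assertion consider
$$\Phi(y)=\max\Big\{\ln\det\sum_iv_ig_ig_i^T:\ v\ge0,\ \sum_iv_i=t\Big\}.$$
The Cauchy–Binet formula and $t^t/t!\le e^t$ give
$$2\ln\Delta\le\Phi\le2\ln\Delta+t. \tag{7}$$
Let $v$ attain the maximum at the current point, and put $M_*=\sum_iv_ig_ig_i^T$. By the first-order conditions, $g_i^TM_*^{-1}g_i$ has the same value for all $i$ with $v_i>0$. Taking a trace shows that this value is 1.

The function $x\mapsto\ln\det\sum_iv_ie^{x_i}g_ig_i^T$ is convex, being a log-sum-exp by Cauchy–Binet, and its gradient at 0 is $v$. Therefore step 5 increases $\Phi$ by at least $-2\sum_iv_i\ln(1\pm\delta_i)$. The average of this over the two signs is
$$-\sum_iv_i\ln(1-\delta_i^2)\ \ge\ \sum_iv_i\delta_i^2. \tag{8}$$

We have $\mathbb E\,uu^T=\lambda^{-2}(H^TH)^{-1}$. By (6), $g_i^Tu$ is a sum of independent signs whose coefficients have squared norm at most $2/\lambda^2$. Hence $\mathbb E(g_i^Tu)^4\le1$. By Hoeffding's inequality, $u$ is discarded with probability at most $2ne^{-\lambda^2/64}\le\Lambda^{-2}$. By Cauchy–Schwarz, discarding reduces $\mathbb E(g_i^Tu)^2$ by at most $1/\Lambda$, and rounding reduces it by at most a further $1/\Lambda$. Consequently
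$$\mathbb E\sum_iv_i\delta_i^2\ge\frac{\operatorname{tr}(M_*M^{-1})}{2\lambda^2}-\frac{2t}\Lambda.$$
The optimality of $v$ and (6) give $\det M\le(16\lambda)^t\det M_*$. The inequality of arithmetic and geometric means then gives $\operatorname{tr}(M_*M^{-1})\ge t/(16\lambda)$. So each step increases $\Phi$ by at least $4t/\ell$ in conditional expectation.

A step changes $\Phi$ by at most $t\ln4$. We apply Azuma's inequality, counting each step after a stop as an increase of $4t/\ell$. The total increase is at least $3tT/\ell$, except with probability $e^{-\Omega(T/\ell^2)}=e^{-\Omega(\lambda^4)}$. Since $T\ge\ell$, (7) gives $\ln\Delta(y')-\ln\Delta(y)\ge tT/\ell$. □

### 3.2. Isolating a small subproblem

We next compare the norms at two points $y,y'$ whose slacks are positive on $S$. Let $S$ separate a subspace $W$, and let $\theta>0$. Take a good basis, on $W$, of the combined list of functionals
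$$a_i/s_i(y)\quad(i\in S),\qquad\theta a_i/s_i(y')\quad(i\in S).$$
Let $I$ and $Q$ be the indices selected from the first and the second part. They are disjoint, and their union is a basis for $W$. We call $(I,Q)$ a *mixed basis* for $(W,y,y',\theta)$. By (4), every $h\in W$ satisfies
$$\max\{\|h\|_y,\ \theta\|h\|_{y'}\}\le\Lambda\max\Big\{\max_{i\in I}\frac{|a_i^Th|}{s_i(y)},\ \theta\max_{i\in Q}\frac{|a_i^Th|}{s_i(y')}\Big\}. \tag{9}$$

The following procedure makes $K$ trials from the same point $y$. After each trial it fixes the values of a few constraints. This prevents the constraints that became nearly tight in that trial from doing so in a later one.

**Algorithm 3.2.** *procedure split* $(S,V,y)$. Assume that $k=\dim V\ge2K$, that $S$ separates $V$, and that $s_i(y)>0$ for $i\in S$.

1. Put $t:=\lfloor k/(2K)\rfloor$ and $V_1:=V$.
2. For $e=1,\dots,K$:
   - a. Find a good basis $\mathcal B$ of the functionals $a_i/s_i(y)$ on $V_e$. Remove any $t$ of its indices to obtain $\mathcal B'$, and put $U_e:=V_e[\mathcal B']$.
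   - b. Draw $\gamma$ uniformly from $\{1,\dots,\Lambda\}^{\mathcal B}$. Define $p\in V_e$ by $a_j^Tp=\gamma_js_j(y)/(2\Lambda^2)$ for $j\in\mathcal B$.
   - c. Put $y_e:=\text{walk}(S,U_e,y+p)$ and $J_e:=\{i\in S:s_i(y_e)\le\varepsilon s_i(y)\}$.
   - d. Find a mixed basis $(I_e,Q_e)$ for $(V_e,y,y_e,\Lambda^{-5})$, and put $V_{e+1}:=V_e[Q_e]$.
3. Choose $e$ minimizing $\nu(J_e)$. Find a mixed basis $(I,Q)$ for $(U_e,y,y_e,\theta)$, where $\theta=\varepsilon/(\Lambda\Gamma)$.
4. Return $J:=J_e$, $U:=U_e[I]$ and $y':=y_e$.

**Lemma 3.2.** *Algorithm 3.2 uses $\tilde O(KT(\nu(S)+mk^{\omega-1}))$ operations. With probability $1-O(n^{-6})$ it returns $J\subseteq S$, $U\subseteq V$ and $y'\in y+V$, with $s_i(y')>0$ for $i\in S$, such that:*

a. $\nu(J)\le\nu(S)/K$;

b. $k/(8K\ell)\le\dim U\le k/(2K)$, *and $J$ separates $U$;*

c. *if $h\in U$ and $0\le s_i(y'+h)\le\Gamma s_i(y')$ for all $i\in J$, then $0\le s_i(y'+h)\le\Lambda s_i(y)$ for all $i\in S$.*

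**Proof:** The operation count follows from Lemmas 2.1 and 3.1, and we may assume that all calls of these lemmas succeed. By (4), $\|p\|_y\le1/2$. Therefore
$$2^{-T-1}s_i(y)\le s_i(y_e)\le\tfrac34\Lambda s_i(y)\quad(i\in S),\qquad\|y_e-y\|_y\le\Lambda. \tag{10}$$

*Each trial fixes few constraints.* We claim that $|Q_e|<2t$, except with probability $n^2/\Lambda$. By induction this gives $\dim V_e\ge k-2t(K-1)\ge2t$, so all trials are well defined.

For a set $Q'$ of $2t$ indices that is independent on $V_e$, put
$$L_{Q'}=\{v\in V_e:s_i(y+v)=0\text{ for all }i\in Q'\}+U_e.$$
This is an affine subspace of $V_e$ of codimension at least $t$, and it does not depend on $\gamma$.

Suppose $|Q_e|\ge2t$, and let $Q'\subseteq Q_e$ have $2t$ elements. Define $h\in V_e$ by $a_i^Th=0$ on $I_e$ and $a_i^Th=-s_i(y_e)$ on $Q_e$. Then (9) gives $\|h\|_y\le\Lambda^{-4}$. The slacks in $Q'$ vanish at $y_e+h$, and $y_e-y-p\in U_e$. Hence $p+h\in L_{Q'}$.

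Use the coordinates $x_j(v)=2\Lambda^2a_j^Tv/s_j(y)$, $j\in\mathcal B$, on $V_e$. Then $x(p)=\gamma$ and $\|x(h)\|_\infty\le2\Lambda^{-2}$. Take $t$ independent equations satisfied by $L_{Q'}$. Solving them with respect to a $t\times t$ minor of largest absolute value puts them in the form
$$x_i=f_i+\sum_{j\in\mathcal B\setminus X}C_{ij}x_j\quad(i\in X),\qquad|X|=t,\quad|C_{ij}|\le1.$$
The vector $\gamma$ satisfies each of these equations with error at most $2m\Lambda^{-2}<1/2$. Once the $\gamma_j$ with $j\notin X$ are given, at most one value of each $\gamma_i$, $i\in X$, is possible. For fixed $Q'$ this event has probability at most $\Lambda^{-t}$. There are at most $n^{2t}$ sets $Q'$, and the claim follows.

*Proof of* a. Let $i\in J_e$ and $e'>e$. The vector $v=y_{e'}-y$ lies in $V_e[Q_e]$. By (9) and (10),
$$\Lambda^{-5}\,\frac{|a_i^Tv|}{s_i(y_e)}\le\Lambda\|v\|_y\le\Lambda^2.$$
Thus $|a_i^Tv|\le\Lambda^7\varepsilon s_i(y)\le s_i(y)/2$, and so $i\notin J_{e'}$. The sets $J_1,\dots,J_K$ are pairwise disjoint, which proves a.

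*Proof of* b. The set $Q$ is a basis for $U$, so $\dim U=|Q|\le t$. Compute all determinants on $U_e$, and let $\delta$ be the absolute determinant of the $t$ functionals of the mixed basis $(I,Q)$. By (4) and Hadamard's inequality, no $t$ functionals of the combined list have absolute determinant above $\Lambda^t\delta$. Since $\Delta(y+p)\ge2^{-t}\Delta(y)$, Lemma 3.1 gives
$$\delta\ge(\theta/\Lambda)^t\Delta(y_e)\ge\big(\theta/(2\Lambda)\big)^t\,2^{tT/\ell}\Delta(y).$$
On the other hand, by (10) and $\theta\le1/2$,
$$\delta\le\Delta(y)\prod_{i\in Q}\frac{\theta s_i(y)}{s_i(y_e)}\le2^{T|Q|}\Delta(y).$$
By (5), $\log(2\Lambda/\theta)=O(K\lambda^6)\le T/(2\ell)$. Comparing the two bounds gives $|Q|\ge t/(2\ell)\ge k/(8K\ell)$.

For $j\in Q$, take $h\in U$ with $a_j^Th=s_j(y')$ and $a_i^Th=0$ for the other $i\in Q$. Then (9) gives
$$s_j(y')/s_j(y)\le\|h\|_y\le\Lambda\theta\le\varepsilon.$$
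Hence $Q\subseteq J$, and $J$ separates $U$.

*Proof of* c. Since $Q\subseteq J$, the hypothesis gives $|a_i^Th|\le\Gamma s_i(y')$ for $i\in Q$. By (9), $\|h\|_y\le\Lambda\theta\Gamma=\varepsilon$. An index $i\in S\setminus J$ has $s_i(y')>\varepsilon s_i(y)$, so its slack stays positive. The upper bound follows from (10). □

### 3.3. Basis identification in the primal infeasible case

We can now state the recursion.

**Algorithm 3.3.** *procedure purify* $(S,V,y)$. Assume that $S$ separates $V$ and that $s_i(y)\ge0$ for $i\in S$. Put $\mathcal B:=\emptyset$ and repeat the following.

1. Let $S_0:=\{i\in S:s_i(y)=0\}$. By Lemma 2.1c, find a maximal subset $I\subseteq S_0$ that is independent on $V$. Put $\mathcal B:=\mathcal B\cup I$, $V:=V[I]$ and $S:=S\setminus S_0$.
2. If $V=\{0\}$, return $(y,\mathcal B)$.
3. If $\dim V<2K$, let $z$ be the first column of the basis matrix of $V$. Choose $i\in S$ maximizing $|a_i^Tz|/s_i(y)$, and put $y:=y-s_i(y)z/(a_i^Tz)$.
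4. If $\dim V\ge2K$, put $(J,U,y'):=\text{split}(S,V,y)$, and replace $y$ by the point returned by $\text{purify}(J,U,y')$.

**Theorem 3.1.** *Let $V\subseteq R^m$ be given by at most $m$ linear equations, let $S=\{1,\dots,n\}$ separate $V$, and let $y^0$ satisfy $s_i(y^0)\ge0$ for all $i$. A Las Vegas algorithm computes a point $y\in y^0+V$ and a basis $\mathcal B$ for $V$ such that $s_i(y)\ge0$ for all $i$ and $s_i(y)=0$ for $i\in\mathcal B$. Its expected number of operations is at most $(\nu(S)+m^\omega)\eta$, with $\eta$ as in (1). For rational input, all numbers computed have size polynomial in the size of the input.*

**Proof:** *Correctness.* Assume first that no random step fails. We show by induction on $\dim V$ that a call of Algorithm 3.3 returns a feasible point and a basis for its input subspace, that the slacks in this basis are zero, and that no slack in its input set $S$ grows by a factor greater than $\Gamma$.

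After step 1 the deleted constraints are constant on the new $V$. They therefore remain tight, and the new $S$ separates the new $V$. Step 3 keeps all slacks nonnegative, at most doubles each of them, and makes tight a constraint that is not constant on $V$. It is executed fewer than $2K$ times.

In step 4, Lemma 3.2b shows that the recursive call is legitimate. By the induction hypothesis and Lemma 3.2c, the new point is feasible for $S$ and each slack grows by a factor of at most $\Lambda$. At the new point there are $\dim U$ tight constraints that are independent on $U$, and hence on $V$. The next execution of step 1 therefore reduces $\dim V$ by at least $\dim U\ge\dim V/(8K\ell)$. It follows that step 4 is executed at most $1+8K\ell\ln m\le r$ times. The total growth is at most $2^{2K}\Lambda^r=\Gamma$, which completes the induction.

*Operation count.* Consider a call with input set $S$ and dimension $k$. Apart from its recursive calls, it uses
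$$\tilde O\big((r+K)KT(\nu(S)+mk^{\omega-1})\big)=\tilde O\big(K^3(\nu(S)+mk^{\omega-1})\big)$$
operations. The dimensions of its recursive calls are at most $k/(2K)$ each and sum to at most $k$. Their values $\nu(J)$ sum to at most $r\nu(S)/K=8\lambda^5\nu(S)$. The depth of the recursion is thus at most $\log m/\log K$, and at each depth the terms $mk^{\omega-1}$ sum to at most $m^\omega$. The total is
$$\tilde O\Big(K^3\big((8\lambda^5)^{\log m/\log K}\,\nu(S)+m^\omega\big)\Big).$$
Taking $K=2^{1+\lceil\sqrt{\log m\log\log n}\,\rceil}$ gives the stated bound.

*Failures.* At each depth there are $O(m)$ loop iterations in all, so a run fails with probability $o(1)$. Abort a run if it exceeds the operation bound or meets an undefined operation. The output of a completed run is checked in $O(\nu(S)+m^\omega)$ operations. Restart from $y^0$ until the check succeeds. The expected number of runs is $O(1)$.

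*Size of the numbers.* For the analysis, scale the vectors $(d_i,a_i)$ and the equations of $V$ to be integral. Every subspace that occurs is obtained from $V$ by imposing equations $a_i^Th=0$. Its basis matrix contains an identity submatrix, so the entries are quotients of minors of the data.

New points are created only in step 5 of Algorithm 3.1, step 2b of Algorithm 3.2 and step 3 of Algorithm 3.3. In each case the displacement from the old point $y$ solves a nonsingular system whose rows are vectors $a_i$, equations of $V$, or unit vectors. Each right-hand side entry is zero or has the form $\rho\,s_j(y)$, where $|\rho|\le1$ and $\rho$ is a multiple of $1/(2\Lambda^2)$.

By Cramer's rule, one move multiplies the common denominator of $y$, and also $1+\|y\|_\infty$, by at most $2^q$, where $q$ is a fixed polynomial in the input size. A run makes polynomially many moves, so all points have polynomial size.

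The parameters (5) and the weights $w_i$ also have polynomial size. Every other number comes from these quantities, the data and the random bits through a bounded number of matrix products and eliminations. In particular, the conditional kernels in Lemma 2.1c are Schur complements of a single matrix $\Pi$ with 1 subtracted from some diagonal entries. So these numbers have polynomial size as well. □

It remains to pass from a vertex to a certificate.

**Theorem 3.2.** *Let $A$ have full row rank, and let $y^*$ satisfy (2). A Las Vegas algorithm computes a basis certificate of primal infeasibility in an expected number of at most $(n+\operatorname{nnz}(A)+m^\omega)\eta$ operations. For rational input, all numbers computed have polynomial size.*

**Proof:** Apply Theorem 3.1 with $a_i=-A_{:i}$, $d_i=0$, $V=\{h:b^Th=0\}$ and $y^0=y^*$. We obtain $y$ with $s:=-A^Ty\ge0$ and $b^Ty>0$, together with a set $\mathcal B_0$ of $m-1$ linearly independent columns on which $s$ vanishes.

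Since $y\ne0$ and $A$ has rank $m$, some $s_j$ is positive. The vector $y$ is orthogonal to the columns in $\mathcal B_0$ but not to $A_{:j}$, so $\mathcal B=\mathcal B_0\cup\{j\}$ is a basis. If $i$ is the position of $j$ in $\mathcal B$, then $e_i^TB^{-1}=-y^T/s_j$. Hence
$$e_i^TB^{-1}A=s^T/s_j\ge0,\qquad e_i^TB^{-1}b=-b^Ty/s_j<0.\qquad\square$$

## 4. Dual infeasible linear programs

This case is easier. The grouping device of [12, 14] reduces it to $O(\log n)$ problems of dimension $O(m)$. We include the argument in order to cover both kinds of certificate.

**Lemma 4.1.** *Let $C$ have $n$ columns and at most $m+1$ rows, and let $x^*\ge0$. In an expected number of at most $(n+\operatorname{nnz}(C)+m^\omega)\eta$ operations, one can compute $x\ge0$ such that $Cx=Cx^*$, $\operatorname{supp}x\subseteq\operatorname{supp}x^*$, and the columns of $C$ in $\operatorname{supp}x$ are linearly independent. For rational input, all numbers computed have polynomial size.*

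**Proof:** For $X\subseteq\operatorname{supp}x^*$ put $v(X)=\sum_{i\in X}x_i^*C_{:i}$. We maintain at most $m+1$ disjoint groups $X_g$ and multipliers $\mu_g>0$ with $\sum_g\mu_gv(X_g)=Cx^*$. Initially there is one group, $\operatorname{supp}x^*$, with multiplier 1.

In each round, halve every group that is not a singleton and give both halves the old multiplier. Apply Theorem 3.1 to the inequalities $\mu_g\ge0$, with $V=\{h:\sum_gh_gv(X_g)=0\}$. The zero coordinates of the resulting $\mu$ separate $V$. Therefore the vectors $v(X_g)$ with $\mu_g>0$ are linearly independent, and there are at most $m+1$ of them. Discard the other groups.

After $1+\lceil\log n\rceil$ rounds all groups are singletons. Put $x_i=\mu_gx_i^*$ when $X_g=\{i\}$, and $x_i=0$ otherwise. Each round takes one pass over $C$ and one call in dimension $O(m)$. After each round, $\mu$ is the unique solution of a system formed from the original data, so its size is polynomial. □

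**Theorem 4.1.** *Let $A$ have full row rank, and let $x^*$ satisfy (3). A Las Vegas algorithm computes a basis certificate of dual infeasibility in an expected number of at most $(n+\operatorname{nnz}(A)+m^\omega)\eta$ operations. For rational input, all numbers computed have polynomial size.*

**Proof:** Apply Lemma 4.1 to $A$ with the row $c^T$ appended. The result $x$ satisfies (3). Let $X$ be its support. Appending one row makes the columns of $A_{:X}$ independent, so the kernel of $A_{:X}$ is spanned by $x_X$.

Fix $j\in X$. The columns in $X\setminus\{j\}$ are independent. Extend them to a basis $\mathcal B$ by applying Lemma 2.1c on their orthogonal complement, repeating if the result is not a basis. Then $j\notin\mathcal B$, and $Ax=0$ gives
$$B^{-1}A_{:j}=-x_{\mathcal B}/x_j\le0,\qquad c_j-c_{\mathcal B}^TB^{-1}A_{:j}=c^Tx/x_j<0.\qquad\square$$

## 5. Discussion

The two procedures together also give the bound (1) for the problem studied by Megiddo [15].

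**Corollary 5.1.** *If $A$ has full row rank and exact optimal solutions $x^*$ of $(P)$ and $y^*$ of $(D)$ are given, a Las Vegas algorithm computes a primal and dual feasible basis in an expected number of at most $(n+\operatorname{nnz}(A)+m^\omega)\eta$ operations.*

**Proof:** Lemma 4.1 with $C=A$ gives a feasible $x$ whose support $X\subseteq\operatorname{supp}x^*$ indexes independent columns. By complementarity, the dual slacks of $y^*$ vanish on $X$. Apply Theorem 3.1 to $c-A^Ty\ge0$ with $V=\{h:A_{:X}^Th=0\}$ and $y^0=y^*$. It returns a dual feasible $y$ and a basis $\mathcal B_0$ for $V$. Then $X\cup\mathcal B_0$ is a basis of $A$ that contains the support of $x$ and on which the slacks of $y$ vanish. □

The gain is largest when $n$ is much larger than $m$, as in column generation. For instance, let $n=m^3$ and let $A$ have a bounded number of nonzeros per column. The bound for the pivoting method of [3] is $O(m^4)$, and one dense tableau already has $m^4$ entries. The bound (1) is $m^{3+o(1)}$.

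The result has limitations. It counts arithmetic operations and not bit operations. The starting certificate must be exact. The constants and logarithmic factors are large, and we make no claim about practical speed. Unlike the method of [3], the algorithm is randomized, although alternating its operations with those of that method retains a strongly polynomial worst-case bound. We do not know whether $\eta$ can be replaced by a power of $\log n$ in Theorem 3.2, or whether that theorem has a deterministic version.

## 6. Conclusion

For an LP whose constraint matrix has full row rank, an exact Farkas certificate of primal or dual infeasibility can be converted into a basis certificate by a Las Vegas algorithm. Its expected arithmetic cost is within a factor $n^{o(1)}$ of the cost of reading the matrix and inverting one basis. The same holds for converting an exact optimal pair into an optimal basis.

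## References

1. D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," J. Comput. System Sci., vol. 66, pp. 671–687, 2003.
2. N. Anari, Y.P. Liu, and T.-D. Vuong, "Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence," in Proc. FOCS, 2022.
3. E.D. Andersen, "Certificates of primal or dual infeasibility in linear programming," Comput. Optim. Appl., vol. 20, pp. 171–183, 2001.
4. H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," SIAM J. Matrix Anal. Appl., vol. 34, pp. 1464–1499, 2013.
5. P.A. Beling and N. Megiddo, "Using fast matrix multiplication to find basic solutions," Theoret. Comput. Sci., vol. 205, pp. 307–316, 1998.
6. K.L. Clarkson and D.P. Woodruff, "Low rank approximation and regression in input sparsity time," in Proc. STOC, 2013.
7. M.B. Cohen, B. Cousins, Y.T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," in Proc. COLT, 2019.
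8. O.H. Ibarra, S. Moran, and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," J. Algorithms, vol. 3, pp. 45–56, 1982.
9. R. Kannan and H. Narayanan, "Random walks on polytopes and an affine interior point method for linear programming," Math. Oper. Res., vol. 37, pp. 1–20, 2012.
10. J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," Canad. J. Math., vol. 12, pp. 363–366, 1960.
11. Y. Li, J. Tang, and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.
12. C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," Ann. Appl. Probab., vol. 22, pp. 1301–1327, 2012.
13. S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," SIAM J. Comput., vol. 44, pp. 1573–1582, 2015.
14. A. Maalouf, I. Jubran, and D. Feldman, "Fast and accurate least-mean-squares solvers," arXiv:1906.04705, 2019.
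15. N. Megiddo, "On finding primal- and dual-optimal bases," ORSA J. Comput., vol. 3, pp. 63–65, 1991.
16. J. Nelson and H.L. Nguyễn, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," in Proc. FOCS, 2013.
17. OpenAI, manuscript on strongly polynomial linear programming, 2026, as described in [11].
18. J. Poulson, "High-performance sampling of generic determinantal point processes," Phil. Trans. R. Soc. A, vol. 378, 2020.
19. J.A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol. 12, pp. 389–434, 2012.
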